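# The Price of Exploring Before Deployment: An Exact $(\ln T)^{2/3}$ Law for Structured Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic bandits whose first $c\ln T$ pulls incur no regret, the free exploration model of Hou, Zhong and Tan (2026), and determine the optimal expected regret to second order. The result covers every one-parameter exponential family, every budget $c$, and generic instances of every bounded semialgebraic structure. This includes unstructured, linear, Lipschitz, unimodal and low-rank bandits with finitely many arms.

Above an explicit budget threshold, the optimal regret tends to zero. Below it, the optimal regret is
$$V\ln T+(\kappa+o(1))(\ln T)^{2/3}.$$
Here $V$ is the regret constant of an oracle that allocates the free pulls knowing the instance, and $\kappa$ is the value of a Gaussian design problem. One policy attains both constants. We prove a matching local minimax lower bound and show that $\kappa$ cannot be improved on any set of positive measure. For unstructured bandits, $\kappa$ has a closed form. The second term is caused entirely by the order of the two phases: it disappears when the free pulls may be taken at any time.

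## 1 Introduction

This paper asks how a budget of free exploration (FE) should be spent when it is followed by a regret accumulation (RA) phase. Hou, Zhong and Tan (2026) introduced this problem and identified budgets of order $\ln T$ as the critical ones. Their benchmark is an oracle that allocates the free pulls knowing the means. Their bounds nearly match on two-valued instances. General instances were left without matching bounds, and structured bandits were proposed as future work.

We solve the expected regret problem for both. The solution shows a difficulty that ordinary regret minimization does not have. The number of samples needed to rule out a bad arm depends on the mean of the *best* arm. An ordinary bandit policy learns this mean at no cost, because it plays the best arm most of the time. In the FE phase, the best arm is the one arm whose pulls save nothing. The learner must therefore give up free pulls in order to learn how to spend the others.

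### 1.1 Motivating Examples

**Three controllers.** Suppose that a robot has three controllers, with unit-variance Gaussian rewards and gaps $0,1,2$. It may make $c\ln T$ laboratory trials, where $1/2<c<5/2$. The oracle tests the worst controller $\frac12\ln T$ times, spends the rest on the middle one, and never tests the best one.

An optimal learner tests the best controller about $0.34(\ln T)^{2/3}$ times. The optimal regret is
$$\Big(\tfrac52-c\Big)\ln T+\Big(\tfrac{3}{2\pi^{1/3}}+o(1)\Big)(\ln T)^{2/3}.$$

**Product variants with shared features.** Suppose that rewards are linear in known features. If the variants tested by the oracle span the feature space, they also reveal the mean of the best variant. Our formula then gives $\kappa=0$.

| Free pulls | Regret, with $L=\ln T$ | Result |
|---|---|---|
| None | at most (Graves–Lai constant) $\cdot\,L+O(\sqrt L\ln^2L)$ | Theorem 7 |
| At any time | at most $VL+O(\sqrt L\ln^2L)$ | Proposition 9 |
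| First, below the threshold | $VL+(\kappa+o(1))L^{2/3}$, optimal | Theorem 12 |
| First, above the threshold | $o(1)$ | Corollary 8 |

### 1.2 Main Contributions

- We reduce the two-phase problem to a design problem for the FE phase alone, with an error of $o((\ln T)^{2/3})$ in both directions. The reduction holds for any FE policy.
- We give an FE policy, Probe-and-Hedge (PH), and an RA policy, Optimistic Top-Up (OTU). Together they attain $V$ and $\kappa$.
- We prove matching lower bounds. The regularity they need is proved to hold generically. In particular, we do not assume that the oracle allocation is unique.
- We give a criterion for $\kappa>0$ and compute $\kappa$ for unstructured bandits. There the optimal allocation follows a newsvendor rule, with quantiles equal to ratios of gaps.

### 1.3 Related Works

The closest work is Hou, Zhong and Tan (2026). They study policies that save a fraction $\alpha$ of the oracle's savings with probability $1-O(T^{-\beta})$. We study expected regret and do not impose that reliability requirement. Their two-armed example already indicates that any fraction below one can be saved in expectation. The rule of giving free observations to the worst arms also appears in Degenne, Garcelon and Perchet (2018). Work on historical data (Shivaswamy and Joachims, 2012; Chandak et al., 2026; Prevost et al., 2026) takes the initial sample as given.

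Without free pulls, the leading constant is due to Lai and Robbins (1985) and Graves and Lai (1997); see also Combes, Magureanu and Proutiere (2017). Our constant $V$ is the natural extension of their program. For bounded unstructured bandits, the next term has order $\ln\ln T$ (Honda and Takemura, 2015; Garivier, Ménard and Stoltz, 2019). Wagenmaker and Foster (2023) bound the cost of learning a Graves–Lai allocation.

Several ingredients are borrowed. OTU applies optimism to an allocation program, as do Degenne, Koolen and Ménard (2019) and Degenne, Shao and Koolen (2020). The exponent $2/3$ has the same origin as in partial monitoring (Cesa-Bianchi, Lugosi and Stoltz, 2006). Local priors and the treatment of superefficiency come from Le Cam (1953) and Hájek (1972), and the quantile rule from Arrow, Harris and Marschak (1951). To our knowledge, the $(\ln T)^{2/3}$ law and its constant are new, even for three Gaussian arms.

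## 2 Problem Formulation

**Notations.** Put $L=\ln T$ and $\epsilon=L^{-1/3}$. All statements concern large $T$. Constants $C$ may depend on the model, the budget and the instance near which we work, but not on $T$. A probability is *negligible* if it is $O(L^{-k})$ for every $k$.

There are $K$ arms with reward densities $e^{\eta x-b(\eta)}$ from a known exponential family, parametrized by the mean. Write $d(x,y)$ for the KL divergence and $\sigma^2(x)$ for the variance. Fix a compact interval $I$ in the interior of the range of means.

The mean vector $\mu$ belongs to a known set $\mathcal M$ whose closure lies in the interior of $I^K$. We assume that $\mathcal M$ is *definable*, by which we mean globally subanalytic. Every semialgebraic set qualifies. "Almost every" refers to Hausdorff measure of dimension $\dim\mathcal M$.

Empirical means are always clipped to $I$. For a mean $\hat\mu_a$ of $s$ samples, and for $x,y\in I$,
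$$\mathbb P\big(s\,d(\hat\mu_a,\mu_a)\ge t\big)\le2e^{-t},\qquad d(x,y)\ge(x-y)^2/C.\tag{1}$$

The policy knows $T$. Its first $n=\lfloor cL\rfloor$ pulls are free, where $c>0$ is fixed. Let $W_a$ and $N_a$ count the free and total pulls of arm $a$. With $\Delta_a(\mu)=\max_b\mu_b-\mu_a$, the regret is
$$R_T(\mu)=\sum_a\Delta_a(\mu)\,\mathbb E_\mu[N_a-W_a].$$
The normalized free allocation $w_T=cW/n$ lies in $\mathcal W=\{w\ge0:\sum_aw_a=c\}$.

Ordinary consistency is too weak for a second-order theory, since it allows a policy to replace $L$ by $L-L^{0.9}$. We use a relaxed form of a condition of Garivier, Ménard and Stoltz (2019).

**Definition 1.** A policy is *uniformly consistent* if, for some nonnegative $\rho_T=o(L^{2/3})$,
$$\mathbb E_\lambda N_a\le e^{\rho_T}/\Delta_a(\lambda)^2$$
for all $\lambda\in\mathcal M$ and all suboptimal arms $a$.

By (1), UCB with index $\hat\mu_a+\sqrt{CL/N_a}$ satisfies this with $e^{\rho_T}=O(L)$.

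## 3 The Hedged Oracle: A Second-Order Benchmark

Let $\Lambda_i(q)=\{\lambda\in\mathcal M:\lambda_i=q<\max_a\lambda_a\}$. For any $\mu\in I^K$ with a unique best arm $i$, define
$$
\begin{aligned}
g(x,\mu)&=\inf_{\lambda\in\Lambda_i(\mu_i)}\sum_ax_a\,d(\mu_a,\lambda_a),\\
F(w,\mu)&=\min\{\Delta(\mu)\cdot y:\ y\ge0,\ y_i=0,\ g(w+y,\mu)\ge1\},\\
V(\mu)&=\min_{w\in\mathcal W}F(w,\mu),\qquad H(\mu)=\min\Big\{\sum_ax_a:\ x\ge0,\ g(x,\mu)\ge1\Big\}.
\end{aligned}\tag{2}
$$
Thus $g$ measures the evidence that arm $i$ is best, and $F$ is the cost of completing that evidence after the FE phase. The Graves–Lai constant is $F(0,\mu)$. The oracle constant $V(\mu)$ is positive exactly when $c<H(\mu)$.

**Lemma 2.** For all but finitely many $q_0\in I$, the following holds for each $i$ on a neighborhood of $q_0$. Either all the sets $\Lambda_i(q)$ are empty, or:

- (a) the Hausdorff distance between $\Lambda_i(q)$ and $\Lambda_i(q')$ is at most $C|q-q'|$;
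- (b) for small $\delta$, each point of $\Lambda_i(q)$ is within $\delta$ of some $\lambda\in\Lambda_i(q)$ with $\Delta_i(\lambda)\ge\delta^C$.

Call $\mu$ *ordinary* if it has a unique best arm $i$ and $\mu_i$ is not one of these exceptional values. If $\Lambda_i(\mu_i)$ is empty, then $g=\infty$ and $F=H=0$ near $\mu$. Otherwise, every alternative raises some arm above $\mu_i$. Together with (a), this gives, locally,
$$g(\mathbf 1,\mu)\ge\frac1C,\qquad|g(x,\mu)-g(x,\mu')|\le C\sum_{a\ne i}x_a\big(|\mu_a-\mu'_a|+|\mu_i-\mu'_i|\big).\tag{3}$$

The function $g$ is nondecreasing, homogeneous and superadditive in $x$. A shortfall $\delta$ in the constraint of (2) can therefore be repaired at cost $C\delta$. It follows that, near an ordinary instance and for bounded $w$, the function $F$ is bounded, convex in $w$ and jointly Lipschitz. Also, $V$ and $H$ are locally Lipschitz.

**The cost of misallocation.** Let $\mathcal W^*(\mu)$ be the convex set of minimizers of $F(\cdot,\mu)$ on $\mathcal W$. Let $S$ be the union of their supports, and put
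$$\mathcal U=\Big\{u:\ \sum_au_a=0,\ u_a\ge0\text{ for }a\notin S\Big\}.$$
For $w$ in the relative interior of $\mathcal W^*(\mu)$ and $u\in\mathcal U$, define
$$\ell_\mu(u)=\lim_{t\downarrow0}\frac{F(w+tu,\mu)-V(\mu)}t.$$
This function is nonnegative, sublinear and Lipschitz. By convexity, it does not depend on the choice of $w$. It vanishes on directions parallel to $\mathcal W^*(\mu)$, so adding such a direction to $u$ leaves it unchanged.

**The blind space.** Where $\mathcal M$ is a manifold, let
$$\mathcal N_\mu=\{z\text{ tangent to }\mathcal M\text{ at }\mu:\ z_a=0\text{ for all }a\in S\}.$$
These are the perturbations that the oracle's free pulls cannot detect.

**Definition 3.** An ordinary $\mu\in\mathcal M$ with $c<H(\mu)$ is *regular* if the following hold on a neighborhood of $\mu$ in $\mathcal M$.

1. $\mathcal M$ is a $C^2$ submanifold, and $S$ and $\dim\mathcal N$ are constant.
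2. $\mathcal W^*$ is Hausdorff continuous, and its affine hull has an affine basis $w^0(\cdot),\dots,w^k(\cdot)$ of $C^2$ functions.
3. $|\ell_{\mu'}(u)-\ell_{\mu''}(u)|\le C|\mu'-\mu''|\,|u|$.

**Lemma 4.** Almost every ordinary instance with $c<H(\mu)$ is regular.

Lemmas 2 and 4 are proved in Appendix D.

For real coefficients $\gamma$ summing to one, write $w^\gamma=\sum_j\gamma_jw^j$, with differential $Dw^\gamma$. Let $\mathcal U^\circ$ consist of those $v\in\mathcal U$ that are strictly positive outside $S$. For $v\in\mathcal U^\circ$, let $Z_v$ be the Gaussian vector on $\mathcal N_\mu$ with density proportional to
$$\exp\Big(-\sum_{a\notin S}\frac{v_az_a^2}{2\sigma^2(\mu_a)}\Big).$$

**Definition 5.** At a regular instance, set
$$\kappa(\mu)=\inf_{\gamma:\,w^\gamma(\mu)\in\mathcal W^*(\mu)}\ \inf_{v\in\mathcal U^\circ}\ \mathbb E\,\ell_\mu\big(v+Dw^\gamma(\mu)Z_v\big).\tag{4}$$

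When the oracle allocation is unique, the first infimum disappears. The vector $L^{2/3}v$ is a deliberate departure from the estimated oracle allocation. Its coordinates outside $S$ buy information about the blind space. Its coordinates in $S$ hedge against the remaining estimation error $\epsilon Z_v$.

## 4 Upper Bound on the Regret

Define the loss of the FE phase and the normalized excess regret by
$$e_T(\mu)=F(w_T,\mu)-V(\mu)\ge0,\qquad\mathcal E_T(\mu)=\frac{R_T(\mu)-V(\mu)L}{L^{2/3}}.$$

### 4.1 Free Exploration Policy: PH

A *plan* consists of an open ball $B\subset\mathbb R^K$, a map $w=w^\gamma$ and a vector $v\in\mathcal U^\circ$. Write $3B$ for the concentric ball of triple radius. We require $\mathcal M\cap\overline{3B}$ to be a compact subset of a neighborhood from Definition 3. On this set, $w(\mu)$ must lie in the relative interior of $\mathcal W^*(\mu)$. The cost $\Psi(\mu)$ of the plan is the expectation in (4), which is continuous in $\mu$.

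By Definition 3, the relative interior condition persists under small changes of $\mu$. Take countably many neighborhoods covering the regular instances, with rational balls, $\gamma$ and $v$. This gives a list of plans such that
$$\kappa(\mu)=\inf\{\Psi_j(\mu):\mu\in B_j\}$$
at every regular $\mu$. The policy uses the first $j_T$ plans, where $j_T\to\infty$ slowly, as specified in Appendix A.1.

**Algorithm 1: Probe-and-Hedge (PH).**

1. *Scout.* Pull each arm $\lceil\sqrt L\rceil$ times. Let $\tilde\mu\in\mathcal M$ be nearest to the empirical means, up to an error $1/L$.
2. Among plans $j\le j_T$ with $\tilde\mu\in B_j$, select one minimizing $\Psi_j(\tilde\mu)$. Call it $(B,w,v)$. If there is none, go to Step 5.
3. *Probe.* Take $n_a=\lceil v_aL^{2/3}\rceil$ new samples from each $a\notin S$, and $n_a=\lceil L^{3/4}\rceil$ from each $a\in S$. Let $\bar\mu$ be their means. Let $\check\mu$ minimize $\sum_an_a(\bar\mu_a-\lambda_a)^2/\sigma^2(\tilde\mu_a)$ over $\lambda\in\mathcal M\cap\overline{3B}$.
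4. *Hedge.* Until the budget ends, pull the arm of $S$ whose count is furthest below $Lw_a(\check\mu)+L^{2/3}v_a$. Stop.
5. *Default.* Pull each arm $\lceil L^{2/3}\rceil$ times, obtaining means $\hat\mu$. Choose $\hat w\in\mathcal W$ to maximize $g(\cdot,\hat\mu)$ if $c\ge H(\hat\mu)$, and to minimize $F(\cdot,\hat\mu)$ otherwise. If $\hat\mu$ is not ordinary, choose $\hat w$ arbitrarily. Spend the remaining budget in proportion to $\hat w$.

**Theorem 6.** PH has the following properties.

- (i) At every ordinary $\mu\in\mathcal M$, $\mathbb E_\mu e_T(\mu)=O(\epsilon)$. If $c>H(\mu)$, there is $\delta>0$ such that $g(w_T,\mu)\ge1+\delta$ except with negligible probability.
- (ii) If $\mu$ is regular and $\mu_T\to\mu$ in $\mathcal M$, then $\limsup_T\mathbb E_{\mu_T}e_T(\mu_T)/\epsilon\le\kappa(\mu)$.

### 4.2 Regret Accumulation Policy: OTU

By (3), the evidence supplied by an allocation depends only on the best mean and the means of the arms it samples. The same is true of its cost. The RA phase can learn the best mean without regret, so it has no blind space to probe.

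**Algorithm 2: Optimistic Top-Up (OTU).** Counts and empirical means include the FE data. Put $J=\lceil L+\sqrt L\ln^2L\rceil$.

1. Bring every count up to at least $\sqrt L$. Let $i$ be the empirically best arm, and pull it $\lceil L^3\rceil$ times.
2. For $j=1,\dots,J$:
   - Choose $\mu^j$ minimizing $F(W/J,\cdot)$ over the box $\{\mu'\in I^K:|\mu'_a-\hat\mu_a|\le(\ln L)/\sqrt{N_a}\text{ for all }a\}$.
   - Let $y^j$ attain $F(W/J,\mu^j)$.
   - Pull each arm $a$ until $N_a\ge W_a+\sum_{k\le j}y_a^k$.
3. Commit to $i$ if $\sum_aN_a\,d(\hat\mu_a,\lambda_a)\ge L+\sqrt L$ for every $\lambda\in\mathcal M$ in which $i$ is suboptimal.

The policy switches to a fresh run of UCB if the test fails. It also switches if a box contains a vector that is not ordinary with best arm $i$, or if $2L^3$ rounds pass before the test.

**Theorem 7.** Any FE policy followed by OTU is uniformly consistent. Uniformly near each ordinary instance,
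$$R_T(\mu)\le L\,\mathbb E_\mu F(w_T,\mu)+C\sqrt L\ln^2L.$$
This also holds without an FE phase, with $w_T=0$. Moreover, $R_T(\mu)\to0$ if, for some $\delta>0$, we have $\min_aW_a\ge\sqrt L$ and $g(w_T,\mu)\ge1+\delta$ except with negligible probability.

Theorems 6 and 7 give the guarantee for the combined policy.

**Corollary 8.** PH-OTU is uniformly consistent. At every ordinary instance, its regret is at most $V(\mu)L+O(L^{2/3})$, and it tends to zero if $c>H(\mu)$. If $\mu$ is regular and $\mu_T\to\mu$, then $\limsup_T\mathcal E_T(\mu_T)\le\kappa(\mu)$.

The next result isolates the role of timing.

**Proposition 9.** Suppose that the learner may declare any $n$ pulls free, each just before making it. Then some uniformly consistent policy has regret at most $V(\mu)L+C\sqrt L\ln^2L$, uniformly near each ordinary instance.

The proofs are in Appendix A.

## 5 Lower Bound and Asymptotic Optimality

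### 5.1 Information-Theoretic Lower Bound

The usual argument constrains expected counts and yields $F(\mathbb Ew_T,\mu)$. This misses the fluctuations of $w_T$, which are the source of the second term. We need the expectation outside $F$.

**Lemma 10.** For every uniformly consistent policy, uniformly near each ordinary instance,
$$R_T(\mu)\ge L\,\mathbb E_\mu F(w_T,\mu)-o(L^{2/3}).$$

**Theorem 11.** Every uniformly consistent policy satisfies the following.

- (i) At every regular $\mu$,
$$\liminf_{T\to\infty}\ \sup_{\mu'\in\mathcal M,\ |\mu'-\mu|\le L^{-1/4}}\mathcal E_T(\mu')\ge\kappa(\mu).$$
- (ii) At almost every regular $\mu$, $\limsup_T\mathcal E_T(\mu)\ge\kappa(\mu)$.

The proofs are in Appendix B.

### 5.2 Asymptotic Optimality

Corollary 8, Lemma 10 and Theorem 11 combine to give our main result.

**Theorem 12.** Consider uniformly consistent policies. At every ordinary instance, the optimal coefficient of $\ln T$ is $V(\mu)$, and $c=H(\mu)$ is the threshold between logarithmic and vanishing regret. At every regular instance,
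$$\min_{\text{policies}}\ \limsup_{T\to\infty}\ \sup_{\mu'\in\mathcal M,\ |\mu'-\mu|\le L^{-1/4}}\frac{R_T(\mu')-V(\mu')\ln T}{(\ln T)^{2/3}}=\kappa(\mu).$$
PH-OTU attains this minimum at all regular instances simultaneously. No policy has $\limsup_T\mathcal E_T<\kappa$ on a set of regular instances of positive measure.

If $\mathcal N_\mu=\{0\}$, letting $v\to0$ in (4) gives $\kappa=0$. More generally, $\kappa$ is positive when an undetected perturbation moves the oracle allocation in a direction where $F$ has a kink.

**Proposition 13.** Let $\mu$ be regular, with a unique oracle allocation $w^*(\mu)$. Suppose that $\mathcal U_0=\{u\in\mathcal U:\ell_\mu(u)=0\}$ is a linear space. Then $\kappa(\mu)>0$ if and only if $Dw^*(\mu)\mathcal N_\mu\not\subset\mathcal U_0$.

Now let $\mathcal M$ be the $K$-th power of an open interval, the unstructured model. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

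**Corollary 14.** Let $\mu_1>\dots>\mu_K$ and $h_a=1/d(\mu_a,\mu_1)$. Suppose that $\sum_{a>m}h_a<c<\sum_{a\ge m}h_a$ for some $m\ge2$. Then $\mu$ is regular, and
$$\kappa(\mu)=3\Big(\frac{\Delta_mA^2}4\Big)^{1/3},\qquad A=\frac1{\sigma(\mu_1)}\sum_{a>m}h_a^2\Delta_a^2\,\varphi\Big(\Phi^{-1}\Big(\frac{\Delta_m}{\Delta_a}\Big)\Big).$$
In particular, $\kappa>0$ exactly when $m<K$.

For $m<K$, the optimal design gives the best arm $(A/(2\Delta_m))^{2/3}L^{2/3}$ free pulls, to leading order. Each arm $a>m$ receives just enough to be left under-explored with limiting probability $\Delta_m/\Delta_a$. Arm $m$ receives the rest.

The first example of Section 1.1 has $m=2$ and $A=1/\sqrt{2\pi}$. Proposition 13 and Corollary 14 are proved in Appendix C.

## 6 Conclusions and Future Works

**Conclusions.** A learner can match the oracle's use of free exploration to first order, with or without structure. Having to explore before deployment costs an additional $\kappa(\ln T)^{2/3}$ at generic instances. An optimal policy probes arms that the oracle would ignore and hedges its allocation against the uncertainty that remains.

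**Future Works.** Our results are asymptotic and assume a known horizon. We have not addressed the computational cost of PH for general structures. Ties for the best arm are excluded, and the exact second term at irregular instances, including $c=H(\mu)$, remains open. So does the order of the remainder when $\kappa=0$.

## Appendix A. Proof of the Upper Bounds

### A.1 Proof of Theorem 6

**One plan.** Fix a plan $(B,w,v)$ and condition on the scouting data. Consider any sequences of true means $\mu_T$ and scouting estimates $\tilde\mu$ that converge to some $\mu\in\mathcal M\cap\overline{2B}$.

In the weighted norm of Step 3,
$$\|\check\mu-\mu_T\|\le2\|\bar\mu-\mu_T\|,$$
and the right side has bounded second moment. Hence $z_T=(\check\mu-\mu_T)/\epsilon$ has bounded second moment. Its coordinates in $S$ tend to zero, because $L^{3/4}\epsilon^2\to\infty$.

By the central limit theorem, $((\bar\mu_a-\mu_{T,a})/\epsilon)_{a\notin S}$ converges in law to independent variables $\zeta_a\sim N(0,\sigma^2(\mu_a)/v_a)$. Pass to a subsequence and a coupling on which this vector and $z_T$ converge almost surely. The limit $z$ of $z_T$ is tangent to $\mathcal M$ and vanishes on $S$, so $z\in\mathcal N_\mu$.

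Eventually $\check\mu$ lies in the open ball $3B$. The least squares criterion is then stationary along $\mathcal N_{\check\mu}$. These spaces converge to $\mathcal N_\mu$, since their dimension is constant. In the limit,
$$\sum_{a\notin S}\frac{v_ah_a(\zeta_a-z_a)}{\sigma^2(\mu_a)}=0\qquad\text{for all }h\in\mathcal N_\mu.$$
Thus $z$ is the orthogonal projection of $\zeta$ onto $\mathcal N_\mu$, in the inner product for which $\zeta$ is standard Gaussian. It has the law of $Z_v$.

Before Step 4, all counts are $o(L)$, whereas the targets on $S$ have order $L$. The sum of the deficits differs from the remaining budget by $O(\sqrt L)$. So each target is met to within $O(\sqrt L)$, and
$$w_T=w(\mu_T)+\epsilon u_T,\qquad u_T\to u:=v+Dw(\mu)z,\qquad|u_T|\le C(1+|z_T|).$$
For small fixed $t>0$, convexity and continuity give
$$\frac{e_T(\mu_T)}\epsilon\le\frac{F(w(\mu_T)+tu_T,\mu_T)-V(\mu_T)}t\longrightarrow\frac{F(w(\mu)+tu,\mu)-V(\mu)}t.$$
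Letting $t\downarrow0$ yields $\limsup e_T/\epsilon\le\ell_\mu(u)$. The bound $e_T/\epsilon\le C|u_T|$ gives uniform integrability. Therefore
$$\limsup_T\mathbb Ee_T(\mu_T)/\epsilon\le\Psi(\mu).\tag{5}$$

**Choice of plan.** By (5) and compactness, we can let $j_T\to\infty$ so slowly that the following holds for all $j\le j_T$. Plan $j$ fits within the budget. Moreover, whenever $\tilde\mu\in B_j$ and the true mean is within $L^{-1/5}$ of $\tilde\mu$, the true mean lies in $2B_j$ and following plan $j$ gives
$$\mathbb E[e_T/\epsilon\mid\text{scouting data}]\le\Psi_j(\tilde\mu)+1/j_T.$$

By (1), the scouting error exceeds $L^{-1/5}$ with negligible probability. If $\mu_T\to\mu\in B_j$, then plan $j$ is eventually available, and the selected plan costs no more at $\tilde\mu$. The limit superior in (ii) is thus at most $\Psi_j(\mu)$. Taking the infimum over $j$ proves (ii), and also (i) at regular instances.

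**Default step.** Suppose that $\mu$ is ordinary but not regular. It lies in no ball $2B_j$, so Step 5 is used except with negligible probability. In both cases of that step, $\hat w$ minimizes $F(\cdot,\hat\mu)$. Since $|w_T-\hat w|\le C\epsilon$, the Lipschitz property gives $e_T\le C(\epsilon+|\hat\mu-\mu|)$. This has expectation $O(\epsilon)$.

If $c>H(\mu)>0$, then (3) gives $g(w_T,\mu)\ge c/H(\mu)-o(1)$ except with negligible probability. If $H(\mu)=0$, then $g=\infty$. This proves (i). ∎

### A.2 Proof of Theorem 7

**Uniform consistency.** For fixed counts, the variables $N_ad(\hat\mu_a,\mu_a)$ are independent and have the tails in (1). Take a union bound over the counts, which are at most $2L^3$, and over the integer parts of these variables, capped at $2L$. Their sum reaches $L+\sqrt L$ with probability at most $L^Ce^{-L-\sqrt L}$.

This bounds the probability of committing to a suboptimal arm, uniformly over $\mathcal M$. Wrong commitments therefore contribute $o(1)$ expected pulls, and
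$$\mathbb EN_a\le2L^3+o(1)+CL/\Delta_a^2.$$

**Regret.** Let $\mathcal G$ be the event that $|\hat\mu_a-\mu_a|\le(\ln L)/\sqrt{N_a}$ for all arms at all times up to the test or switch. Its complement is negligible by (1). By the preceding bounds, the complement contributes $o(1)$ regret.

On $\mathcal G$, arm $i$ is the true best arm. Every box contains $\mu$ and has diameter $o(1)$. Hence
$$\Delta(\mu^j)\cdot y^j\le F(W/J,\mu),$$
and the vectors $y^j$ are bounded.

Before iteration $j$, the count of arm $a$ is at least $\max\{1,W_a+\sum_{k<j}y_a^k\}$. Summing the confidence widths gives
$$\sum_{j\le J}\sum_{a\ne i}\Big(\frac{W_a}J+y_a^j\Big)\big(|\mu_a^j-\mu_a|+|\mu_i^j-\mu_i|\big)\le C\sqrt L\ln L.\tag{6}$$
The regret before the test is therefore at most
$$JF(W/J,\mu)+C\sqrt L\ln L\le LF(w_T,\mu)+C\sqrt L\ln^2L.$$
Also, $N_a\le CL$ for $a\ne i$, so no early switch occurs.

It remains to show that the test passes on $\mathcal G$. Let $i$ be suboptimal in $\lambda\in\mathcal M$. If $|\lambda_i-\mu_i|>L^{-1/2}$, arm $i$ alone contributes at least $L^2/C$.

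Otherwise, Lemma 2(a) places $\lambda$ within $CL^{-1/2}$ of $\Lambda_i(\mu_i)$. Since $d$ is Lipschitz on $I^2$,
$$\sum_aN_ad(\hat\mu_a,\lambda_a)\ge g(N,\mu)-C\sqrt L\ln L.$$
Superadditivity, (3) and (6) give
$$g(N,\mu)\ge\sum_{j\le J}g(W/J+y^j,\mu)\ge J-C\sqrt L\ln L.$$
The test statistic thus exceeds $L+\sqrt L$, and no further regret occurs.

Under the last hypothesis of the theorem, Step 1 pulls no suboptimal arm on $\mathcal G$, and $F(W/J,\mu)=0$. Every $y^j$ then vanishes. The regret is zero outside a negligible event, so $R_T\to0$. ∎

### A.3 Proof of Proposition 9

Run OTU from the first round, with a modified Step 2. In iteration $j$, choose $\mu^j$ in the box and $x^j,y^j\ge0$, both zero at arm $i$, to minimize $\Delta(\mu^j)\cdot y^j$ subject to
$$\sum_ax_a^j\le n/J,\qquad g(x^j+y^j,\mu^j)\ge1.$$
Bring the number of free pulls of arm $a$ to $\lfloor\sum_{k\le j}x_a^k\rfloor$. Then use paid pulls to bring its count to at least $\sum_{k\le j}(x_a^k+y_a^k)$. At most $n$ pulls are free.

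On $\mathcal G$, each minimum is at most $V(\mu)+C|n/J-c|$. The new lower bound on the counts gives (6) with $x_a^j$ in place of $W_a/J$. The remaining estimates of Appendix A.2 are unchanged. ∎

## Appendix B. Proof of the Lower Bounds

Suppose that arm $a$ has been sampled $s_a$ times, with reward sum $X_a$. Under any sampling rule, the log-likelihood ratio of $\lambda$ to $\mu$ is
$$\sum_a\Big[(\eta(\lambda_a)-\eta(\mu_a))(X_a-s_a\mu_a)-s_a\,d(\mu_a,\lambda_a)\Big].\tag{7}$$
For every fixed $M$, Chernoff's bound shows that, under $\mu$ and except with negligible probability,
$$|X_a-s_a\mu_a|\le\sqrt L\ln L\qquad\text{for all }a\text{ and all }s_a\le ML.\tag{8}$$

### B.1 Proof of Lemma 10

We may assume that $\Lambda_i(\mu_i)$ is nonempty. Let $\mathcal A=\{\sum_{a\ne i}N_a\le ML\}$. Choose $M$ so large that, outside $\mathcal A$, the realized regret $\Delta\cdot(N-W)$ exceeds $L\sup F$.

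By Lemma 2(b), $\Lambda_i(\mu_i)$ has a $(2/L)$-net of at most $CL^K$ points, each satisfying $\Delta_i(\lambda)\ge L^{-C}$. On $\mathcal A$, we have $N_i\ge T/2$. Uniform consistency and Markov's inequality give, for every net point,
$$\mathbb P_\lambda(\mathcal A)\le L^Ce^{\rho_T-L}.$$

Put $r=\rho_T+\sqrt L\ln^2L$. Suppose that $\mathcal A$ and (8) hold and that $\sum_aN_ad(\mu_a,\lambda_a)\le L-r$. Since $\lambda_i=\mu_i$, formula (7) bounds the log-likelihood ratio of $\mu$ to $\lambda$ by $L-r+C\sqrt L\ln L$. By a change of measure, this event has $\mathbb P_\mu$-probability at most
$$e^{L-r+C\sqrt L\ln L}\,\mathbb P_\lambda(\mathcal A).$$
This remains negligible after summing over the net.

Consequently, outside a negligible event, either $\mathcal A$ fails or $g(N,\mu)\ge L-r-C$. In the second case, the shortfall can be repaired at cost $Cr$. In both cases,
$$\Delta\cdot(N-W)\ge LF(w_T,\mu)-Cr.$$
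Taking expectations proves the lemma, since $r=o(L^{2/3})$. ∎

### B.2 Proof of Theorem 11

Near a regular instance, the map $\mu\mapsto(\mu_a)_{a\in S}$ has constant rank on $\mathcal M$. Choose $C^2$ coordinates $(\xi,t)$ in which this map depends only on $\xi$ and the $t$-directions span the blind space.

Fix $s,M>0$. Let $Z\sim N(0,s^2\mathrm{Id})$ in the $t$-space, conditioned on $|Z|\le\ln L$. Define
$$r_T(\mu)=\mathbb E_\mu\min\{e_T(\mu)/\epsilon,M\},\qquad\bar r_T(\xi,t)=\mathbb E\,r_T(\xi,t+\epsilon Z).$$

**Lemma 15.** For every FE policy, every $\mu$ in the chart and $M\ge2\kappa(\mu)$,
$$\liminf_T\bar r_T(\mu)\ge\kappa(\mu)-C/s^2-Cs^2/M,$$
where $C$ does not depend on $s$ or $M$.

**Proof.** Identify the $t$-space with $\mathcal N_\mu$ through the differential of the chart at $\mu$. The random instance $\mu'=(\xi,t+\epsilon Z)$ then satisfies
$$\mu'=\mu+\epsilon Z+O(\epsilon^2\ln^2L),\qquad\mu'_a=\mu_a\ \text{ for }a\in S.$$
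We bound the posterior expectation of the truncated loss given the FE data. Since the loss is nonnegative, we may discard data sets whose total probability tends to zero.

*Step 1: allocations far from optimal.* If $F(w_T,\mu)-V(\mu)>L^{-1/4}$, then $e_T(\mu')\ge L^{-1/4}-C\epsilon\ln L$. The truncated loss equals $M$, which is enough.

Otherwise, fact (T2) of Appendix D gives $\operatorname{dist}(w_T,\mathcal W^*(\mu))\le L^{-1/C}$. Let $w^\gamma(\mu)$ be the point of $\mathcal W^*(\mu)$ nearest to $w_T$. Put
$$v=(w_T-w^\gamma(\mu))/\epsilon\in\mathcal U,\qquad D=Dw^\gamma(\mu).$$
These quantities are determined by the data, and $\gamma$ is bounded.

*Step 2: linearizing the loss.* Convexity, and the invariance of $\ell_{\mu'}$ along $\mathcal W^*(\mu')$, give
$$e_T(\mu')\ge\ell_{\mu'}(w_T-w^\gamma(\mu')).$$
The argument equals $\epsilon(v-DZ)+O(\epsilon^2\ln^2L)$ and has norm at most $L^{-1/C}$. By item 3 of Definition 3, uniformly in the data and in $Z$,
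$$e_T(\mu')/\epsilon\ge\ell_\mu(v-DZ)-o(1).\tag{9}$$

*Step 3: the posterior.* Only arms outside $S$ enter the likelihood. For these arms, $W_a\le L^{1-1/C}$ and $\epsilon^2W_a=v_a+O(\epsilon^2)$. By (8) under $\mu'$, we may assume that
$$|X_a-W_a\mu_a|\le\sqrt L\ln L+CW_a\epsilon\ln L.$$
Expand (7) at $\mu$. On $|z|\le\ln L$, the log-likelihood is a linear function of $z$, minus
$$\sum_{a\notin S}\frac{v_az_a^2}{2\sigma^2(\mu_a)},$$
plus a remainder of size $O((L^{-1/6}+L^{-1/C})\ln^3L)=o(1)$.

Up to a factor $1+o(1)$, the posterior is therefore a Gaussian $N(\bar z,\Gamma)$ restricted to this ball, where
$$z^\top\Gamma^{-1}z=\frac{|z|^2}{s^2}+\sum_{a\notin S}\frac{v_az_a^2}{\sigma^2(\mu_a)}.$$

We next remove the restriction. Along each ray from its mode, the restricted Gaussian density is $e^{-r^2/(2s^2)}$ times a nonincreasing function of the distance $r$. The distance from $Z$ to that mode is thus bounded in probability. So is $Z$, and hence so is the mode. With probability tending to one, the mode lies within radius $\frac12\ln L$ and therefore equals $\bar z$. The posterior is then within $o(1)$ of $N(\bar z,\Gamma)$ in total variation.

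*Step 4: comparison with (4).* Let $Y=\ell_\mu(v-DZ')$, where $Z'\sim N(\bar z,\Gamma)$. The vector $D\bar z$ sums to zero and vanishes outside $S$. Fix $a_0\in S$, write $\mathbf e_a$ for the coordinate vectors, and put
$$\tilde v=v-D\bar z+\frac C{s^2}\sum_{a\notin S}(\mathbf e_a-\mathbf e_{a_0})\in\mathcal U^\circ.$$
For $C$ large enough, $\Gamma\succeq\operatorname{Cov}(Z_{\tilde v})$. The Lipschitz property of $\ell_\mu$, Gaussian symmetry and Jensen's inequality give
$$\mathbb EY\ge\mathbb E\,\ell_\mu(\tilde v+DZ_{\tilde v})-C/s^2\ge\kappa(\mu)-C/s^2.$$

Finally, $\operatorname{Var}Y\le Cs^2$, because $\ell_\mu$ is Lipschitz and $\Gamma\preceq s^2\mathrm{Id}$. The inequality $(x-M/2)_+\le x^2/(2M)$ yields
$$\mathbb E\min\{Y,M\}\ge\min\{\mathbb EY,M/2\}-Cs^2/M.$$
Together with (9) and Step 3, this proves the lemma. ∎

**Proof of (i).** Lemma 10 gives $\mathcal E_T\ge r_T-o(1)$, locally uniformly. The prior is supported within $L^{-1/4}$ of $\mu$. Apply Lemma 15, let $M\to\infty$, and then let $s\to\infty$.

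**Proof of (ii).** Let $Q$ be a compact subset of the chart. Since $0\le r_T\le M$, continuity of translations of the indicator of $Q$ in the integral norm gives $\int_Q(r_T-\bar r_T)\to0$. Applying Fatou's lemma in both directions,
$$\int_Q\limsup_Tr_T\ \ge\ \limsup_T\int_Q\bar r_T\ \ge\ \int_Q\liminf_T\bar r_T.$$
As $Q$ is arbitrary, $\limsup r_T\ge\liminf\bar r_T$ almost everywhere. Apply Lemmas 10 and 15, and let $M$ and then $s$ tend to infinity through the integers. Countably many charts cover the regular instances. ∎

## Appendix C. Proof of the Explicit Results

### C.1 Proof of Proposition 13

Write $D=Dw^*(\mu)$. By sublinearity, $\ell_\mu$ is invariant under addition of $\mathcal U_0$. If $D\mathcal N_\mu\subset\mathcal U_0$, the expectation in (4) equals $\ell_\mu(v)$, which tends to zero with $v$.

For the converse, compactness of the unit sphere in $\mathcal U\cap\mathcal U_0^\perp$ gives
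$$\ell_\mu(u)\ge\operatorname{dist}(u,\mathcal U_0)/C.$$
Let $t=\sum_{a\notin S}v_a$. Every vector of $\mathcal U_0$ vanishes outside $S$, because both it and its negative belong to $\mathcal U$. The expectation in (4) is thus at least $t/C$.

By symmetry of $Z_v$ and the triangle inequality, it is also at least $\mathbb E\operatorname{dist}(DZ_v,\mathcal U_0)/C$. The covariance of $Z_v$ is at least $\mathrm{Id}/(Ct)$ on $\mathcal N_\mu$. If $D\mathcal N_\mu\not\subset\mathcal U_0$, this second bound is at least $t^{-1/2}/C$. Since $\max\{t,t^{-1/2}\}\ge1$, we obtain $\kappa>0$. ∎

### C.2 Proof of Corollary 14

In the unstructured model, every instance with a unique best arm is ordinary, and
$$F(w,\mu)=\sum_{a\ge2}\Delta_a(h_a-w_a)_+.$$
The unique minimizer gives $h_a$ to each $a>m$ and the remainder to arm $m$. Thus $S=\{m,\dots,K\}$. Using $\sum_au_a=0$,
$$\ell_\mu(u)=\sum_{a<m}(\Delta_m-\Delta_a)u_a+\sum_{a>m}\big[\Delta_mu_a+\Delta_a(-u_a)_+\big].$$
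These formulas verify Definition 3.

Since $\partial_yd(x,y)=(y-x)/\sigma^2(y)$, for $z\in\mathcal N_\mu$ and $a>m$ we have
$$(Dw^*z)_a=-h_a^2\Delta_az_1/\sigma^2(\mu_1).$$
Hence $(Dw^*Z_v)_a$ is centered Gaussian with standard deviation $\tau_a=h_a^2\Delta_a/(\sigma(\mu_1)\sqrt{v_1})$.

The coordinate $v_m$ absorbs the zero-sum constraint, so the other coordinates can be optimized separately. For $G\sim N(0,1)$,
$$\min_x\ \big\{\Delta_mx+\Delta_a\,\mathbb E(-x-\tau_aG)_+\big\}=\Delta_a\tau_a\,\varphi\big(\Phi^{-1}(\Delta_m/\Delta_a)\big).$$
The minimizer satisfies $\mathbb P(x+\tau_aG<0)=\Delta_m/\Delta_a$. Letting $v_a\downarrow0$ for $1<a<m$ leaves
$$\kappa=\inf_{v_1>0}\Big(\Delta_mv_1+\frac A{\sqrt{v_1}}\Big)=3\Big(\frac{\Delta_mA^2}4\Big)^{1/3}.\qquad∎$$

## Appendix D. Technical Lemmas

We use the following standard facts about globally subanalytic sets and functions (van den Dries and Miller, 1996). The class contains analytic functions restricted to compact boxes, such as $d$ on $I^2$. It is closed under first-order definitions, including infima and limits.

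- **(T1)** A definable set is a $C^2$ manifold, and a definable function is $C^2$, outside a definable subset of smaller dimension. Taking closures preserves dimension, and a null definable set has smaller dimension than the ambient space. Definable families of nonempty sets admit definable selections. Definable subsets of $\mathbb R$ are finite unions of points and intervals. In a definable family of functions of one variable, the number of monotone pieces is bounded.
- **(T2)** If a definable function satisfies $\omega(t)\to0$ as $t\downarrow0$, then $|\omega(t)|\le t^{1/C}$ for small $t$.

Definable selection also makes the choices in our algorithms measurable. In Step 1 of Lemma 15, (T2) is applied to
$$\omega(t)=\sup\{\operatorname{dist}(w,\mathcal W^*(\mu)):w\in\mathcal W,\ F(w,\mu)-V(\mu)\le t\}.$$

The next lemma is a form of the generic continuity results of Daniilidis and Pang (2011). We include a proof.

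**Lemma 16.** Let $U\subset\mathbb R^k$ be open and let $Y$ be compact and convex. Let $f:U\times Y\to\mathbb R$ be bounded, definable and uniformly Lipschitz in $y$. Outside a closed definable subset of $U$ of dimension less than $k$, the function $f$ is locally Lipschitz in $x$, uniformly in $y$.

**Proof.** Work in the affine hull of $Y$. The set of $x$ at which some $f(\cdot,y)$ is discontinuous is definable. By the Lipschitz assumption, a countable dense set of $y$ suffices to detect it. It is therefore null.

Let $O$ be an open dense definable set on which $f$ is $C^1$. Put
$$\phi(x)=\sup\{|\nabla_xf(x,y)|:(x,y)\in O\}.$$
Suppose that $\phi=\infty$ on an open set. Then some partial derivative, say $\partial_1f$, is unbounded in $y$ at every point of a segment parallel to the first axis. Along this segment, select $y(x,t)$ definably so that $(x,y(x,t))\in O$ and $|\partial_1f(x,y(x,t))|\ge t$.

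By (T1), the bounded functions $y(\cdot,t)$ and $f(\cdot,y(\cdot,t))$ have total variation bounded independently of $t$. The chain rule then bounds $\int|\partial_1f(x,y(x,t))|\,dx_1$ independently of $t$, a contradiction.

Thus $\phi$ is finite and continuous outside a set of smaller dimension. On a small ball avoiding the closures of both exceptional sets, $f$ is jointly continuous and has bounded gradient on $O$. Almost every segment meets the complement of $O$ in finitely many points. Integrating along these segments proves the claim. ∎

**Proof of Lemma 2.** Apply Lemma 16 to
$$f(q,y)=\min\{\operatorname{dist}(y,\Lambda_i(q)),\ 1+\operatorname{diam}I^K\},\qquad y\in I^K.$$
Outside a finite set of $q$, this shows that emptiness is locally constant and proves (a).

For (b), define
$$h(q,t)=\sup_{\lambda\in\Lambda_i(q)}\min\big\{1,\ \operatorname{dist}\big(\lambda,\{\lambda'\in\Lambda_i(q):\Delta_i(\lambda')\ge t\}\big)\big\}.$$
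Since $\Lambda_i(q)$ is totally bounded, $h(q,t)$ decreases to zero as $t\downarrow0$.

The sets $\{q:h(q,1/k)\le1/l\}$, for positive integers $k,l$, have countably many boundary points in total. At any other point $q_0$, we have $h(q,t)\to0$ as $(q,t)\to(q_0,0)$. The set where this convergence fails is countable and definable, hence finite.

On a compact interval avoiding that set, $\sup_qh(q,t)\to0$. Fact (T2) gives (b). ∎

**Proof of Lemma 4.** The ordinary instances with $c<H(\mu)$ form a relatively open definable subset of $\mathcal M$. All the objects in Definition 3 are definable.

By (T1), after removing a closed set of smaller dimension, $\mathcal M$ is a $C^2$ manifold on which $S$, $\dim\mathcal N$ and $\dim\mathcal W^*$ are locally constant. Definable selection gives an affine basis, which is $C^2$ after one further such removal.

Finally, apply Lemma 16 in definable charts to $\operatorname{dist}(y,\mathcal W^*(\mu))$ for $y\in\mathcal W$, and to $\ell_\mu(u)$ for $u\in\mathcal U$ with $|u|\le1$. This gives the remaining requirements. ∎
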